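# No consistent test of percolation for finitely dependent processes in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stationary bond percolation on $\mathbf Z^d$, $d\ge3$, with a fixed, sufficiently large range of dependence. We show that every $F_\sigma$ subset of $[0,1]$, for instance the rationals, is the set of percolating parameters of a weakly continuous family of such processes. It follows that no estimator consistently decides, for all finitely dependent processes on $\mathbf Z^d$ with $d\ge 3$, whether there is an infinite cluster.

## 1 Introduction

By a **percolation process** we mean a translation invariant law $\mu$ for a random set of open edges of the nearest neighbor lattice $\mathbf Z^d$. It is **$k$-dependent** if its restrictions to any two sets of edges at distance more than $k$ are independent. Such a process is ergodic. We write $B(n)=[-n,n]^d$, let $\pi_n(\mu)$ be the probability that the origin is connected to $\partial B(n)$, and put $\theta(\mu)=\lim_n\pi_n(\mu)$. An **estimator** is a sequence whose $n$th term is a function of the configuration in $B(n)$.

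Meester and Steif [13] constructed consistent estimators for the main quantities of independent percolation. One of these quantities is the indicator $I_{\{\theta>0\}}$, which they estimate by checking whether $B(n)$ is connected to $\partial B(n+n^n)$. They prove consistency at the critical point on the assumption that there either $\theta>0$ or $\pi_n$ decays polynomially. Polynomial decay is classical for $d=2$. For $d\ge3$ it is proved in a recent preprint of Feng [5], which follows the proofs of $\theta(p_c)=0$ based on the reduction of Kozma and Nitzan [11].

This estimator does not refer to the edge probability, so one may ask how much independence is needed. For $\theta$ itself none is. The fraction of vertices of $B(n)$ connected to $\partial B(2n)$ is at least the fraction lying in infinite clusters. For $m\le n$, it is at most the fraction connected to distance $m$. By the ergodic theorem it therefore converges to $\theta$ for every ergodic process.

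Our aim is to show that for the indicator even finite dependence is not enough. A family $(\mu_s)$ is called **continuous** if the probability of each cylinder event is continuous in $s$. For such a family $\theta(\mu_s)$ is upper semicontinuous, so the percolating parameters form an $F_\sigma$ set. There is no other restriction.

**Theorem 1.1:** *Let $d\ge3$. There exist $k<\infty$ and $\epsilon>0$ with the following property. For every $F_\sigma$ set $S\subseteq[0,1]$ there is a continuous family $(\mu_s)_{s\in[0,1]}$ of $k$-dependent percolation processes on $\mathbf Z^d$ such that*
$$\theta(\mu_s)>0\quad\text{if and only if}\quad s\in S.$$
*For $s\in S$, percolation persists when each edge is deleted independently with probability $\epsilon$.*

**Corollary 1.2:** *Let $d\ge3$ and let $k$ be as above.*

*(i) No estimator converges in probability to $I_{\{\theta(\mu)>0\}}$ for every $k$-dependent percolation process $\mu$ on $\mathbf Z^d$.*

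*(ii) For every positive sequence $r(n)\to0$, there is a $k$-dependent percolation process $\mu$ on $\mathbf Z^d$ with $\theta(\mu)=0$ and $\limsup_n\pi_n(\mu)/r(n)=\infty$.*

We do not obtain insertion tolerance, positive association, monotonicity in $s$, or a representation as a block factor of independent variables. The case $d=2$ is left open.

The role of $F_\sigma$ sets in testing goes back to Cover [3] and to Dembo and Peres [4]; see Nobel [14] for dependent data. Impossibility results for ergodic processes, such as [15] and [16], deceive an estimator by introducing longer and longer memory. That device is not available when the range of dependence is fixed.

Finitely dependent percolation is comparable to independent percolation at extreme densities [12]. Under additional hypotheses, dependent models also have a sharp transition [8] or, in the plane, no infinite cluster at criticality [1]. On the other hand, finitely dependent processes need not be block factors [2, 9].

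Our construction starts from the following observation. Let two long wires run side by side and be swapped at random at each step. We may prescribe the parity of the number of swaps, and so decide which end is joined to which. An observer who misses a single step learns nothing about this decision. If such cables contain long horizontal and vertical arms in a plane, then nearby cables must cross. Two observers who are a bounded distance apart can therefore read only decisions made very far apart.

This allows a finitely dependent process to simulate another one living on a much larger scale, and we iterate the simulation. The masking is a simple case of Kilian's randomization [10], and the hierarchy of fault-tolerant simulations is in the spirit of Gács [7]. The wires run along the Poisson trees of Ferrari, Landim and Thorisson [6].

We use two conventions. All distances are in the maximum norm. An event depending on a parameter $M$ holds **with overwhelming probability** if its complement has probability $O(M^{-K})$ for every $K$.

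## 2 Estimating the indicator function $I_{\{\theta>0\}}$

We first observe that, within a continuous family, some a priori rate of decay is necessary for estimating the indicator. Whenever the indicator can be estimated at all, the method of [13] does it.

**Theorem 2.1:** *For a continuous family $(\mu_s)_{s\in[0,1]}$ of ergodic percolation processes, the following are equivalent.*

*(a) Some estimator converges in probability to $I_{\{\theta(\mu_s)>0\}}$ for every $s$.*

*(b) The set $Z=\{s:\theta(\mu_s)=0\}$ is $F_\sigma$.*

*(c) There is a sequence $r(n)\to0$ such that $\pi_n(\mu_s)=O(r(n))$ for each $s\in Z$.*

*(d) For some increasing $f$ and every $s$, the indicator that $B(n)$ is connected to $\partial B(n+f(n))$ converges $\mu_s$ a.s. to $I_{\{\theta(\mu_s)>0\}}$.*

**Proof:** Given (a), let $g_n(s)$ be the probability that the $n$th estimate exceeds $1/2$. These functions are continuous, and $Z=\bigcup_N\bigcap_{n\ge N}\{g_n\le1/2\}$. This gives (b).

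If $Z$ is the union of compact sets $Z_j$, then $r_j(n)=\sup_{s\in Z_j}\pi_n(\mu_s)$ tends to zero by Dini's theorem. Thus (c) holds with $r=\sum_j2^{-j}r_j$.

Given (c), choose $f$ with $(2n+1)^dr(f(n))\le2^{-n}$. For $s\in Z$ the connection probabilities in (d) are summable, and the Borel–Cantelli lemma applies. For $s\notin Z$, the box $B(n)$ eventually meets an infinite cluster. This proves (d).

Finally, (d) gives (a) by using at each sample size the largest available $n$. $\square$

The remaining sections prove the following result.

**Theorem 2.2:** *Let $d\ge3$. There exist $k<\infty$, $\epsilon>0$ and $k$-dependent percolation processes $\nu_\alpha$ on $\mathbf Z^d$, depending continuously on $\alpha=(\alpha_n)_{n\ge0}\in[0,1]^{\mathbf N}$ in the product topology, such that:*

*(i) if $\alpha_n=1$ for all large $n$, then $\nu_\alpha$ percolates, even after each edge is deleted independently with probability $\epsilon$;*

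*(ii) if $\alpha_n=0$ for infinitely many $n$, then $\theta(\nu_\alpha)=0$.*

**Proof of Theorem 1.1:** Write $S$ as an increasing union of closed sets $S_j$. Let $d_j(s)$ be the distance from $s$ to $S_j$, with $d_j=1$ if $S_j$ is empty. Choose a continuous $g:[0,\infty)\to[0,1]$ which is $0$ on $[1/2,1]$ and $1$ outside $(1/4,2)$. List the functions $g(2^md_j(s))$, for $j\ge1$ and $m\ge0$, as $\alpha_0(s),\alpha_1(s),\dots$

If $s\in S$, then $d_j(s)=0$ for large $j$, and each remaining $j$ contributes finitely many terms different from $1$. If $s\notin S$, then every $j$ contributes a zero. We may therefore take $\mu_s=\nu_{\alpha(s)}$. $\square$

**Proof of Corollary 1.2:** Let $S$ be the set of rationals in $[0,1]$. By Baire's theorem its complement is not $F_\sigma$. Hence (a) and (c) of Theorem 2.1 both fail for the family in Theorem 1.1. $\square$

## 3 Building one level

In this section we construct a random graph whose vertices are located in $\mathbf R^2$. Its edges may cross, and several vertices may share a location. It depends on a large parameter $M$, and we put
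$$\ell=M^{1/1000},\qquad h=1/\log M,\qquad J=\lceil\ell^{31}\rceil,\qquad W=M^{9/10}.$$

Take a Poisson process of intensity $h^{-3}$. The **successor** $s(z)$ of $z\in\mathbf R^2$ is the leftmost Poisson point in $(z_1,\infty)\times[z_2-h,z_2+h]$. Declare each Poisson point to be a **stop** independently with some positive probability. Join every other Poisson point $u$ to $s(u)$, provided that $|s(u)-u|\le1$.

The result is a forest, said to be directed east, in which every path ends at a root. Its trees are a.s. finite. Indeed, let each point send unit mass to its root. By stationarity, the expected mass received in a unit square is $h^{-3}$.

Follow the successors of a fixed point, ignoring stops and the restriction on length. The height $Y_t$ after horizontal distance $t$ is a compound Poisson process with rate $2h^{-2}$ and jumps uniform on $[-h,h]$. Consequently
$$E(Y_t-Y_0)^2=2t/3,\qquad Ee^{\lambda(Y_t-Y_0)}\le e^{\lambda^2t}\quad(|\lambda|\le1).\tag{1}$$
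A given step is longer than $1$ with probability $\exp(-2\log^2M)$.

A **wire forest** is a forest with stop probability $h^2/M$, so that a path meets stops at rate $2/M$. Let $T(z)$ be the tree containing $s(z)$ if $|s(z)-z|\le1$, and let $T(z)=\emptyset$ otherwise.

**Lemma 3.1:** *There is $c>0$ such that, for large $M$, a wire forest directed east has the following properties.*

*(a) With overwhelming probability, all points within distance $1$ of $T(0)$ lie in $[-\ell M,\ell M]\times[-\ell\sqrt M,\ell\sqrt M]$.*

*(b) With probability at least $c$, the tree $T(0)$ reaches the abscissa $100M$.*

*(c) If $|y_1|\le6M$ and $|y_2|\le4\sqrt M$, then $P(T(0)=T(y)\ne\emptyset)\ge c$.*

**Proof:** A path travels horizontal distance $\ell M/3$ without meeting a stop with probability $e^{-2\ell/3}$. By (1) and Doob's inequality, its height changes by more than $\ell\sqrt M/3$ within this distance with probability at most $2e^{-\ell/12}$. By the Mecke formula, with overwhelming probability neither happens for any path starting at a Poisson point of $[-M^2,M^2]^2$.

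On this event, every vertex of $T(0)$ in that square is within $2\ell M/3+1$ of the origin horizontally and $2\ell\sqrt M/3+1$ vertically. Since $T(0)$ is connected by edges of length at most $1$, it has no other vertices. This proves (a).

For (c), we may assume $y_1\ge0$ by exchanging the two points. At first we ignore stops and long steps. Let $D_t$ be the vertical distance between the two paths at abscissa $y_1+t$. By (1), $ED_0\le5\sqrt M$. A jump of just one path preserves their order, and a common jump merges them. Hence $D$ is a nonnegative martingale.

Let $\tau$ be the first time at which $D\le h$ or $D\ge20\sqrt M$. While $D>h$, Poisson points below the lower path move only that path. They contribute quadratic variation at rate $h^{-3}\int_0^hu^2\,du=1/3$. Optional stopping gives
$$E\tau\le3(21\sqrt M)^2,\qquad P(D_\tau\ge20\sqrt M)\le1/4.$$
So with probability at least $1/2$ we have $\tau\le6000M$ and $D_\tau\le h$. The next point met by either path is then common to both with probability at least $1/3$.

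Up to abscissa $7000M$, the two paths have $O(Mh^{-2})$ steps, all of length at most $1$, with overwhelming probability. Given such paths, the probability that they contain no stop is bounded below. This proves (c), and the same remark for a single path proves (b). $\square$

We now take $6J+1$ independent forests.

The first is the **collector forest**. It is directed east and has stop probability $h^3\ell^2M^{-3/2}$. Its stops are called **nodes** and its other points **feeders**. The nodes form a Poisson process of intensity $\ell^2M^{-3/2}$.

The others are wire forests indexed by $(j,i)$, where $1\le j\le J$ and $1\le i\le6$. For $i=1,\dots,6$ they are rotated to point east, north, west, south, east and north, respectively. Each node is **selected** for each wire forest independently with probability $\ell^{-5}$. A selected node $x$ is **attached** to that forest as a new leaf, by an edge to $s(x)$, if $|s(x)-x|\le1$.

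We next string the wire forests together. A **slot** is one of the following:

- an edge of a wire forest, including the edges to attached nodes, with one of its two orientations; it is located at its tail;
- a triple $(x,j,i)$, where $x$ is a node, $1\le j\le J$ and $0\le i\le6$; it is located at $x$.

Every slot other than the triples $(x,j,6)$ has a **follower**, defined as follows.

- In forest $(j,i)$, the slot $u\to v$ is followed by $(v,j,i)$ if $v$ is a node. Otherwise it is followed by $v\to w$, where $w$ comes after $u$ in the cyclic lexicographic order of the neighbors of $v$.
- The slot $(x,j,i-1)$ is followed by $x\to s(x)$ in forest $(j,i)$ if $x$ is attached to that forest. Otherwise it is followed by $(x,j,i)$.

Thus one walks around a finite tree until one meets an attached node, and then passes to the next forest. No two slots have the same follower. The slots therefore split into finite chains and finite cycles. Each chain runs from some $(x,j,0)$ to some $(y,j,6)$, and is called a **cable** from $x$ to $y$. The cycles come from trees with no attached node. Consecutive slots are within distance $1$.

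The graph $H$ has as vertices the nodes, the feeders, and two copies $(f,0),(f,1)$ of each slot $f$. It has three kinds of edges:

1. the edges of the collector forest;
2. the four edges from $(f,a)$ to $(f',a')$, where $a,a'\in\{0,1\}$, whenever $f'$ follows $f$;
3. edges from each node $x$ to $((x,j,0),0)$ and $((x,j,6),0)$, for every $j$.

Give each vertex and edge a supply of independent uniform **marks**. These can be taken from an infinite sequence of uniform variables carried by each Poisson point, in a translation invariant local order. We write $\xi$ for the resulting marked Poisson process, including the stops and selections. The vertices located at $u$, their edges, and the marks of both are determined by $\xi$ within distance $5$ of $u$.

Each slot $f$ with a follower will also carry a **bit** $b(f)\in\{0,1\}$. The bits are not part of $\xi$. Given the bits and a parameter $\beta\in[0,1]$, we define the open subgraph $G$ of $H$:

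- an edge of the first kind is open if its first mark is at most $\beta$;
- an edge of the second kind is open if $a+a'=b(f)$ modulo $2$;
- an edge of the third kind is always open.

A cable then consists of two disjoint open paths. It joins its end nodes exactly when its bits have even sum.

A cable from $x$ to $y$ is **active** if $|x-y|\le6M$ and the polygonal curve through its slots contains both

- a left-right crossing of $x+[-100M,100M]\times[-M,M]$, and
- a top-bottom crossing of $x+[-M,M]\times[-100M,100M]$.

By planarity,
$$\text{the curves of two active cables intersect if their starting nodes are within distance }99M.\tag{2}$$

Let $Q(x)$ be the union of $x+[-\ell M,\ell M]\times[-\ell\sqrt M,\ell\sqrt M]$ and its rotation by a right angle about $x$. We call these rectangles its horizontal and vertical parts. An ordered pair $(x,y)$ of distinct nodes is **aligned** if they differ by at most $6M$ in one coordinate and at most $4\sqrt M$ in the other. It is **linked** if some active cable from $x$ to $y$ has all its slots in $Q(x)$.

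**Lemma 3.2:** *With overwhelming probability, all aligned pairs in a given square of side $M^2$ are linked.*

**Proof:** The expected number of nodes in a translate of $Q(0)$ is at most $8\ell^4$. So, with overwhelming probability, the square contains at most $M^3$ nodes, and each of them has at most $\ell^5$ nodes in its set $Q(x)$. Condition on such positions of the nodes. Let $(x,y)$ be aligned, with second coordinates differing by at most $4\sqrt M$.

For a given $j$, make the following requirements.

- For $i=1,2,3,4$, the only selected node in $Q(x)$ is $x$, and the events (a) and (b) of Lemma 3.1 hold at $x$ in the appropriate direction.
- For $i=5$, the selected nodes in $Q(x)$ are exactly $x$ and $y$, event (a) holds at $x$, and $T(x)=T(y)\ne\emptyset$.
- For $i=6$, the node $y$ is not selected.

Together these have probability at least $c'\ell^{-30}$, for an absolute constant $c'>0$. When they hold, the cable starting at $(x,j,0)$ walks around four entire trees, returning to $x$ each time, and then goes to $y$. It stays in $Q(x)$, and the four trees supply the two crossings.

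Different values of $j$ are conditionally independent. The pair therefore fails to be linked with probability at most $e^{-c'\ell}$. For the other direction of alignment, require instead that $x$ is not selected for $i=5$, and use $i=6$ to join $x$ to $y$. A union bound finishes the proof. $\square$

## 4 Stacking the levels

Let $M_0$ be a sufficiently large absolute constant, and put $M_{n+1}=M_n^{11/10}$. For each $n\ge0$ take an independent copy $\xi_n$ of the construction above, with $M=M_n$ and $\beta=\alpha_n$. Its graphs are denoted by $H_n$ and $G_n$.

Each level has its own plane, and a point $z$ at level $n$ corresponds to $z/M_n$ at level $n+1$. When we discuss levels $n$ and $n+1$ together, the letters $M,\ell,W$ refer to level $n$.

Let $v$ be a vertex of $H_{n+1}$ located at $u$. Its **center** is the point $c(v)=M(u+U_v)$ of the plane of level $n$, where $U_v$ is a uniform mark in $[0,1]^2$. Its two **horizontal bars** are
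$$c(v)+[-3M,3M]\times[0,W],\qquad c(v)+[-3M,3M]\times[3W,4W].$$
Its two **vertical bars** are defined by exchanging the coordinates. The **territory** of $v$ is the square $c(v)+[-3M,3M]^2$ if $v$ is a feeder, and the union of its four bars otherwise.

Adjacent vertices have centers within distance $2M$. Hence, if $v$ and $v'$ are equal or adjacent, each horizontal bar of $v$ meets each vertical bar of $v'$ in a square of side $W$.

Using one of its marks, each node of level $n$ chooses an **owner** uniformly among the vertices of $H_{n+1}$ whose territories contain it. If there are none, it has no owner. Ownership does not involve the bits.

A cable of level $n$ is **on** if it is active, both end nodes have owners, and these owners are equal or adjacent in $G_{n+1}$. Otherwise it is **off**. We want the bits to obey the rule
$$\text{the sum of the bits of a cable is even if it is on, and odd if it is off.}\tag{3}$$

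To arrange this, fix $N$ and declare all cables of level $N$ off. Given the processes $\xi_n$, sample the bits at levels $N,N-1,\dots,0$ in turn. At each level take independent fair bits conditioned on (3). Call the resulting law $P_N$.

For a bounded Borel set $A$ in the plane of level $n$, let $A^+$ be its $6$-neighborhood. Let $\mathcal F_n(A)$ be generated by $\xi_n$ in $A^+$ and the bits located in $A$. Say that a cable **lies in** $A$ if all its bits are located in $A$. Finally, put
$$A'=\bigcup\big(x/M+[-10,10]^2\big),$$
where the union is over the starting nodes $x$ of active cables lying in $A$. We record three facts.

**(F1)** Given all the Poisson processes and the bits of higher levels, the bits in $A$ are fair bits conditioned only on (3) for the cables lying in $A$. Indeed, different cables have disjoint sets of bits, and a parity condition leaves every proper subset of its bits uniform.

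**(F2)** The cables lying in $A$, their activity, their end nodes with marks, and the set $A'$ are determined by $\xi_n$ in $A^+$.

**(F3)** Given $\xi_n$ in $A^+$, and if $n<N$, the states of these cables are determined by $\mathcal F_{n+1}(A')$. Indeed, every possible owner of an end node of an active cable starting at $x$ is located within distance $10$ of $x/M$.

The next lemma is the heart of the construction.

**Lemma 4.1:** *Let $n\le N$, and let $A,B$ be bounded Borel sets at distance more than $20$. Then $\mathcal F_n(A)$ and $\mathcal F_n(B)$ are independent under $P_N$.*

**Proof:** We use downward induction on $n$. Consecutive slots are within distance $1$, so a cable lying in $A\cup B$ lies in $A$ or in $B$. By (F1), the bits in $A$ and in $B$ are therefore conditionally independent given $\xi_n$ and the higher levels.

For $n=N$ their conditional laws depend only on $\xi_N$ in the disjoint sets $A^+$ and $B^+$, respectively. The claim follows in this case.

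Let $n<N$, and let $f$ and $g$ be bounded and measurable with respect to $\mathcal F_n(A)$ and $\mathcal F_n(B)$. Fix $\xi_n$. This does not affect the law of the higher levels. Given those levels, the conditional expectation of $fg$ is a product $\Phi_A\Phi_B$. By (F2) and (F3), the factor $\Phi_A$ depends only on $\xi_n$ in $A^+$ and on $\mathcal F_{n+1}(A')$, and similarly for $\Phi_B$.

Every point on the curve of a cable is within distance $1$ of one of its bits. So the curve of a cable lying in $A$ cannot meet that of a cable lying in $B$. If both are active, then by (2) their starting nodes are more than $99M$ apart. Hence $A'$ and $B'$ are at distance more than $79$.

The induction hypothesis now gives
$$E(fg\mid\xi_n)=E(\Phi_A\mid\xi_n)\,E(\Phi_B\mid\xi_n).$$
The two factors depend only on $\xi_n$ in $A^+$ and in $B^+$, respectively. They are independent, with means $Ef$ and $Eg$. $\square$

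We can now let $N\to\infty$. We have $\operatorname{diam}A'\le(\operatorname{diam}A)/M+20$, and $A'$ is empty if $\operatorname{diam}A<M$. The sequence $A,A',A'',\dots$ thus becomes empty after a number of steps bounded in terms of $\operatorname{diam}A$.

By (F1)–(F3), given the Poisson processes, the joint law of the bits in finitely many bounded windows is therefore the same for all large $N$. These laws define a limit $P$, under which (3) and Lemma 4.1 hold at every level. Level $0$ is invariant under translations of $\mathbf R^2$.

The same argument shows that the law of a bounded window involves only finitely many $\alpha_n$. They enter only through comparisons with the uniform marks of collector edges in bounded regions. This law is consequently continuous in $\alpha$, in total variation.

We also need to know that each vertex owns enough nodes. Call a vertex $v$ of $H_{n+1}$ **well supplied** if it owns a node in every axis-parallel rectangle that is contained in its territory, has both sides at least $\sqrt M$, and has area at least $M^{3/2}$.

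**Lemma 4.2:** *(a) A given point at level $n$ lies in the territory of some non-feeder with probability at most $M^{-1/20}$. It lies in the territory of some feeder with overwhelming probability.*

*(b) With overwhelming probability, all vertices of $H_{n+1}$ located in a given unit square are well supplied.*

**Proof:** Consider a square of fixed size at level $n+1$. The number of vertices located there is at most a constant times the following sum: the number of nearby points of the wire forests, plus $J_{n+1}$ times the number of nearby collector points. It is therefore at most $\ell_{n+1}^{32}\le M^{0.04}$, both in expectation and with overwhelming probability.

Fix a unit square at level $n$, and condition on $H_{n+1}$ without its marks. Only vertices in a square of fixed size can have territories meeting it. For each non-feeder this happens with probability at most $4(W+1)/M\le5M^{-0.1}$, and these events are independent. This gives the first claim in (a).

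The feeders of level $n+1$ form a Poisson process with intensity of order $\log^3M$. Any feeder within distance $2$ of $z/M$ has $z$ in its territory. This gives the second claim.

Binomial and Poisson tail bounds also show that, with overwhelming probability, at most $\ell$ territories meet the fixed unit square. By a union bound, this holds throughout the region relevant to (b).

Condition on such a $\xi_{n+1}$. The nodes owned by $v$ form a Poisson process with intensity at least $\ell M^{-3/2}$ on its territory. Each rectangle in question contains one with integer corners and area at least $M^{3/2}/2$. That rectangle has no node owned by $v$ with probability at most $e^{-\ell/2}$. There are only polynomially many vertices and integer rectangles to consider. $\square$

## 5 Drawing the process in the lattice

Take an independent copy of the entire hierarchy for each $z\in\mathbf Z^{d-2}$. We draw the graph $H_0$ of copy $z$ in the plane $\mathbf Z^2\times\{z\}$, magnified by a large integer $L$. Let $U_v$ and $U_e$ now denote unused uniform marks in $[0,1]$ of its vertices and edges.

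The **trace** of a vertex $v$ located at $(u_1,u_2)$ is the horizontal lattice path
$$\{(i,\lfloor L(u_2+U_v)\rfloor,z):\ i\in\mathbf Z,\ |i-Lu_1|\le3L\}.$$

For an edge $e$, let $m_e$ be the smaller of the first coordinates of its endpoints. Join the traces of these endpoints by a vertical segment in column $\lfloor L(m_e+U_e)\rfloor$. Discard $e$ if two vertex traces meeting this segment have rows within distance $3$.

Otherwise we build a bridge at each site $a$ where the interior of the segment meets a vertex trace. With $\mathbf e_i$ denoting the unit vectors, we replace the path $a-\mathbf e_2,\ a,\ a+\mathbf e_2$ by
$$a-\mathbf e_2,\quad a-\mathbf e_2+\mathbf e_3,\quad a+\mathbf e_3,\quad a+\mathbf e_2+\mathbf e_3,\quad a+\mathbf e_2.$$
The resulting path is the trace of $e$.

An edge trace is supposed to meet the traces of its two endpoints at its two ends. Discard, simultaneously in all copies, every trace that has any other intersection with another trace.

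Let $\omega$ consist of the lattice edges in the remaining vertex traces, and in the remaining traces of edges that are open in $G_0$. We define $\nu_\alpha$ to be its law. Let $\omega^\epsilon$ be obtained by deleting each lattice edge independently with probability $\epsilon$.

Call a vertex of $H_0$ **sound** if neither it nor any of its edges in $H_0$ is discarded, and no lattice edge in their traces is deleted. This depends neither on the bits nor on $\alpha$.

**Lemma 5.1:** *The constants $L$, $\epsilon>0$ and $k$ can be chosen, independently of $\alpha$, so that the following hold.*

*(a) The law $\nu_\alpha$ is translation invariant, $k$-dependent and continuous in $\alpha$.*

*(b) If $G_0$ has only finite clusters in every copy, then so does $\omega$.*

*(c) In a given copy, any unit square at level $0$ contains an unsound vertex with probability at most $M_0^{-20}$.*

**Proof:** We begin with (c). Only finitely many vertices and edges, in the given copy and the neighboring copies, can affect a given square. Condition on them without the marks $U_v,U_e$. Their rows and columns are independent, and each takes any given value with probability at most $1/L$.

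With probability tending to $1$ as $L\to\infty$, uniformly in the position of the square, all these rows are more than $3$ apart and all these columns are distinct. Then every crossing within a plane is bridged, and no bridge meets another trace. Choose $L$ large and then $\epsilon$ small.

For (a), invariance and continuity follow from Section 4 and the local nature of the drawing. Consider a lattice edge at $(w,z)\in\mathbf Z^2\times\mathbf Z^{d-2}$. Its state is determined by $\mathcal F_0(w/L+[-C,C]^2)$ in the copies within distance $3$ of $z$, where $C$ is an absolute constant.

Take $k=(2C+30)L$, and consider two finite sets of edges at distance more than $k$. In each copy, the two planar regions on which they depend are at distance more than $20$. Lemma 4.1 and the independence of the copies show that the two sets of edges are independent. The same then holds for infinite sets.

Finally, every cluster of $\omega$ containing an edge lies in the traces of a single cluster of $G_0$ in a single copy. This gives (b). $\square$

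## 6 Controlling the faults

From now on we work in one copy. We must show that connections at high levels are really present in $\omega^\epsilon$, although errors occur with positive density at level $0$.

We define soundness inductively. A **fault** of level $n$ is the location of an unsound vertex of $H_n$. A vertex $v$ of $H_{n+1}$ is **sound** if:

**(S1)** it is well supplied;

**(S2)** all aligned pairs of nodes of level $n$ in $c(v)+[-3M,3M]^2$ are linked;

**(S3)** the set of faults of level $n$ in $c(v)+[-3\ell M,3\ell M]^2$ is empty or has diameter at most $W$.

**Lemma 6.1:** *For every $n$, a given unit square at level $n$ contains a fault with probability at most $M_n^{-20}$.*

**Proof:** Soundness at level $n$ is a function of independent inputs: the marked Poisson processes of levels at most $n$ in all copies, and the deletion variables. Place these inputs in the plane of level $n$ by projection and rescaling.

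The faults in a set are determined by the inputs within some distance $R_n$ of it. Here $R_0$ is an absolute constant, and we may take
$$R_{n+1}=3\ell_n+20+R_n/M_n.$$
By induction $R_{n+1}\le4\ell_n$. In particular $2R_n+2<W_n$ for all $n$.

The case $n=0$ of the lemma is Lemma 5.1(c). Assume it for $n$, and fix a unit square at level $n+1$. By Lemmas 3.2 and 4.2, conditions (S1) and (S2) hold for all its vertices except with probability at most $M^{-30}$, provided that $M_0$ is large.

Suppose that (S3) fails for one of them. Then, in a fixed square of side $7\ell M$, two unit grid squares at distance more than $W-2$ both contain faults. For each such pair the two events are independent. The total probability of a fault is thus at most
$$M^{-30}+(8\ell M)^4M^{-40}\le M^{-22}=M_{n+1}^{-20}.\qquad\square$$

**Lemma 6.2:** *One can assign a cluster $C(v)$ of $\omega^\epsilon$ to every sound vertex $v$, at every level, in such a way that:*

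*(a) $C(v)=C(v')$ whenever $v$ and $v'$ are sound and adjacent in $G_n$;*

*(b) $|C(v)|\ge2^n$ if $v$ has level $n$;*

*(c) if $v$ is a sound feeder of level $n+1$ and $c(v)+[-3\ell M,3\ell M]^2$ contains no fault of level $n$, then $C(x)=C(v)$ for every node $x$ owned by $v$.*

**Proof:** At level $0$, let $C(v)$ be the cluster containing the trace of $v$. Then (a) is immediate. Suppose that $C$ has been defined at level $n$ and satisfies (a). Let $v$ be a sound vertex of level $n+1$.

Call a node $x$ of level $n$ **safe** if $Q(x)$ contains no fault. Suppose that $x$ is safe, that $(x,y)$ is an aligned pair in $c(v)+[-3M,3M]^2$, and that their owners are equal or adjacent in $G_{n+1}$. By (S2) there is an active cable from $x$ to $y$ inside $Q(x)$, and it is on. By (3) it provides an open path of sound vertices. Therefore
$$C(x)=C(y).\tag{4}$$

Call a horizontal bar **clean** if enlarging it by $\ell M$ on the left and right, and by $\ell\sqrt M$ above and below, gives a rectangle with no fault. Define clean vertical bars symmetrically. The two enlarged horizontal bars of $v$ are more than $W$ apart. By (S3), $v$ has a clean horizontal bar, and likewise a clean vertical bar. The **core** of $v$ is the set of safe nodes that are owned by $v$ and lie in its clean bars.

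Cut a clean horizontal bar into horizontal lanes with heights between $\sqrt M$ and $2\sqrt M$. By (S1), each lane contains a node owned by $v$ in its left third and another in its right third. For these two nodes, the horizontal parts of $Q$ contain no fault. The vertical parts are more than $W$ apart, so by (S3) at most one of them contains a fault. Thus every lane contains a core node.

Distinct nodes in the same or neighboring lanes are aligned. By (4), $C$ is constant on the core nodes of this bar. The same argument applies to clean vertical bars.

Now let $v'$ be either $v$ or a sound neighbor of $v$ in $G_{n+1}$. Take any clean horizontal bar of $v$ and any clean vertical bar of $v'$. They meet in a square of side $W$, which by (S1) contains a node $y$ owned by $v'$. Since both bars are clean, $y$ is safe, so it belongs to the core of $v'$. The lane of the horizontal bar containing $y$ also contains a core node $x$ of $v$. Either $x=y$ or (4) applies, so $C(x)=C(y)$.

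Taking $v'=v$ shows that $C$ is constant on the whole core of $v$. We define $C(v)$ to be this value. Taking $v'\ne v$ then proves (a).

Every core contains at least two sound nodes, and cores of different vertices are disjoint. Descending through cores, we find at least $2^n$ disjoint vertex traces in the cluster of a sound vertex of level $n$. This proves (b).

For (c), cut the entire square territory of $v$ into lanes. Each lane contains a node owned by $v$, and all nodes in the territory are safe. So (4) applies as before. $\square$

## 7 Deciding when the process percolates

**Proof of Theorem 2.2:** By Lemma 5.1(a), only statements (i) and (ii) remain.

CASE 1, $\alpha_n=1$ for all large $n$. Let $E_n$ be the event that, at level $n$,

- there is no fault in $[-M^3,M^3]^2$, and
- the square $[-M^2,M^2]^2$ contains a collector point, and the path from each such point in the collector forest reaches a node while staying within distance $M^2$ of its start.

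A collector path meets nodes at rate $2h\ell^2M^{-3/2}\ge M^{-3/2}$. By (1) and the bound on long steps, the second requirement holds with overwhelming probability. Together with Lemma 6.1 this gives $P(E_n^c)\le M_n^{-1}$.

Fix a large $m$, and let $v_m$ be the collector point nearest to the origin at level $m$. Given $v_n$, let $y_n$ be the root of its collector tree. If $y_n$ is a node whose owner is a feeder, call that owner $v_{n+1}$. Otherwise stop.

The point $y_n$ is determined by $\xi_m,\dots,\xi_n$, so it is independent of $\xi_{n+1}$. Given that it is a node, Lemma 4.2(a) shows that we stop with conditional probability at most $2M_n^{-1/20}$.

As long as the events $E_n$ hold, each $y_n$ is a node and $|v_n|\le M_n^2$. Indeed, inductively $|y_n|\le2M_n^2$, so its owner is located within distance $2M_n+4\le M_{n+1}^2$ of the origin. Hence, with probability at least
$$1-\sum_{n\ge m}\big(M_n^{-1}+2M_n^{-1/20}\big)>0,$$
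all $E_n$ with $n\ge m$ hold and the procedure never stops.

On this event, the collector path from $v_n$ to $y_n$ consists of sound vertices. It is open because $\alpha_n=1$. Lemma 6.2(a) and (c) give
$$C(v_n)=C(y_n)=C(v_{n+1})\qquad(n\ge m).$$
By Lemma 6.2(b), this cluster of $\omega^\epsilon$ is infinite. By translation invariance, the origin lies in an infinite cluster with positive probability.

CASE 2, $\alpha_n=0$ for infinitely many $n$. Remove the nodes from $H_n$, and call the remaining components **pieces**. A piece is a doubled cable, a doubled cycle of slots, or a subtree of the collector forest. Each piece is finite and adjacent to at most two nodes, and only cables can be adjacent to two. For a vertex $v$, let $e(v)$ be $\{v\}$ if $v$ is a node, and otherwise the set of nodes adjacent to its piece.

Suppose that $v$ lies in an infinite cluster of $G_n$. Since $H_n$ is locally finite, this cluster contains infinitely many nodes, including a member of $e(v)$. An open path between two distinct nodes, with no node in between, must use a cable that is on. So all nodes of the cluster have owners, and these owners lie in a single cluster of $G_{n+1}$. That cluster is infinite, since each vertex owns finitely many nodes. We have shown that
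$$\text{some member of }e(v)\text{ has an owner in an infinite cluster of }G_{n+1}.\tag{5}$$

Let $V_0$ be the set of vertices of $H_0$ in a bounded square. Let $V_{n+1}$ be the set of owners of the nodes in $\bigcup_{v\in V_n}e(v)$. There are at most $2^{n+1}|V_0|$ such nodes, and they are determined by $\xi_0,\dots,\xi_n$. By Lemma 4.2(a),
$$P(V_{n+1}\text{ contains a non-feeder}\mid\xi_0)\le2^{n+1}|V_0|\,M_n^{-1/20}.$$
This is summable, so a.s. $V_n$ contains only feeders for all large $n$.

When $\alpha_n=0$, all feeders are a.s. isolated in $G_n$. Hence some $V_n$ meets no infinite cluster of $G_n$. By (5), $V_0$ meets no infinite cluster of $G_0$.

The square and the copy were arbitrary, so Lemma 5.1(b) gives $\theta(\nu_\alpha)=0$. $\square$
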